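# A short proof of the asymptotic efficiency bound for prediction in LAN families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Onzon (2013) obtained an asymptotic lower bound for the quadratic risk of regular estimators of a regression function in a LAN family, and transferred it to plug-in predictors through an equivalence of risks. We prove both statements, with no additional assumption, from the inequalities of Cauchy–Schwarz, Hölder and Fatou. Neither the convolution theorem nor contiguity is used. As a complement, we show that for stationary LAN families the attainment of the bound can be established without a mixing condition, and we apply this to the bivariate Ornstein–Uhlenbeck process.

## 1. Introduction

### 1.1. Background

A plug-in predictor uses the data twice: to estimate a regression function, and to choose the point at which that function is evaluated. Bosq and Onzon (2012) defined asymptotic efficiency for such predictors in two steps. They bounded the risk of estimating the regression function, then showed that this risk is equivalent to the risk of prediction. The second step belongs to the comparison of same-realization and independent-realization forecasts (see Ing and Wei (2003) and Beutner, Heinemann and Smeekes (2017)).

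Onzon (2013) carried out both steps for multivariate locally asymptotically normal (LAN) families. His lower bound is deduced from the convolution theorem (Hájek (1970), Le Cam (1972)). The usual proofs of that theorem extract joint weak limits, apply Le Cam's third lemma, and finish by analytic continuation or by an analysis of the Gaussian limit experiment. His equivalence theorem is first proved for a bounded Lipschitz constant, by means of two lemmas. The general case is then reduced to that one, with the details referred to Bosq and Onzon (2012).

The convolution theorem describes a whole limit law, while the bound concerns only a second moment. Shorter routes to such variance bounds have long been known. Bahadur (1964) treats normal limits by the Neyman–Pearson lemma. Gill and Levit (1995) use the van Trees inequality, which requires smoothness of the finite-sample model that LAN does not provide.

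The closest precedent for our Section 2 is Pfanzagl (2001), who derives asymptotic Cramér–Rao bounds from two-point inequalities applied to truncated estimators. We use this idea with the Hellinger form of the two-point inequality, which is classical (Ibragimov and Has'minskii (1981), Chapter I; see also Derumigny and Schmidt-Hieber (2020), Section 2.1). Neither ingredient is new. Our observation is that together they give Onzon's bound, with its exact constant, in a few lines from the definition of LAN.

### 1.2. Notations

The Euclidean norm is $|\cdot|$, the transpose of $A$ is $A'$, and $A^{\times2}=AA'$. We fix the true parameter $\theta$ and write $\mathrm P$, $\mathrm E$ and $\|\cdot\|_p$ for probability, expectation and $L^p$ norm under $\theta$. Limits are taken as $T\to\infty$ unless stated otherwise, and $\Rightarrow$ denotes convergence in distribution.

We use Fatou's lemma also in the form
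$$
0\le \zeta_T\Rightarrow\zeta\quad\text{implies}\quad \liminf \mathrm E\zeta_T\ge \mathrm E\zeta. \tag{1.1}
$$
This follows from $\mathrm E\zeta_T\ge\mathrm E\min(\zeta_T,K)\to\mathrm E\min(\zeta,K)$ on letting $K\to\infty$.

### 1.3. Model and problem

A process $(X_t)$, indexed by $\mathbb N$ or $\mathbb R_+$, takes values in a measurable space $(E,\mathcal B)$. Its law depends on a parameter in $\Theta\subset\mathbb R^d$. We observe $X_{(T)}=(X_t,\ 0\le t\le T)$, whose law under the parameter $\vartheta$ is $\mathrm P^T_\vartheta$.

The quantity to predict is $r(X_T,\theta)$, where $r:E\times\Theta\to\mathbb R^k$ is measurable and differentiable in its second argument. The main example is $r(x,\theta)=\mathrm E(X_{T+h}\mid X_T=x)$. Let $J(x)$ be the Jacobian matrix of $r(x,\cdot)$ at $\theta$. Let $\mu$ be a measure on $E$, not depending on $T$, with $J\in L^2(\mu)$.

An estimator $\widehat r_T$ of $r(\cdot,\theta)$ based on $X_{(T)}$ has a quadratic error of regression (QER) and a quadratic error of prediction (QEP), given by
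$$
\rho_T=\int_E \mathrm E\big(\widehat r_T(x)-r(x,\theta)\big)^{\times2}d\mu(x),
\qquad
R_T=\mathrm E\big(\widehat r_T(X_T)-r(X_T,\theta)\big)^{\times2}.
$$
The associated quadratic forms are integrals of squares and may be infinite.

### 1.4. Summary of the results

With $I$ the information matrix of the LAN family, put
$$
B=\int_E J(x)I^{-1}J(x)'\,d\mu(x).
$$
The main result of Onzon (2013) has two parts.

1. For regular estimators, $\liminf T\,y'\rho_Ty\ge y'By$ for every $y\in\mathbb R^k$ (his Propositions 2.3 and 2.4).
2. For plug-in predictors, under mixing and moment conditions, $\lim TR_T=\lim T\rho_T$ (his Theorems 3.1 and 3.2). Hence the bound holds for the QEP.

Section 2 proves the first part. Sections 3.1 and 3.2 prove the second, covering both of his theorems by one argument. These sections form a complete proof and rely on no result from the papers cited above.

Sections 3.3 and 3.4 are a complement. They give a direct way to check that a predictor is asymptotically efficient, that is, $TR_T\to B$.

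## 2. Lower bounds for regression and prediction

### 2.1. LAN families and a two-point inequality

Write $\mathrm E_{T,u}$ for expectation under $\mathrm P^T_{\theta+u/\sqrt T}$. Let $\Lambda_T(u)$ be the likelihood ratio of this law with respect to $\mathrm P_\theta^T$, that is, the density of its absolutely continuous part.

**Definition 2.1.** The family is *LAN at $\theta$* if there are a positive definite matrix $I$ and random vectors $\Delta_T\Rightarrow\mathcal N(0,I)$ under $\mathrm P$ such that, for every $u\in\mathbb R^d$,
$$
\log\Lambda_T(u)=u'\Delta_T-\tfrac12u'Iu+o_{\mathrm P}(1).
$$

**Lemma 2.1.** *Suppose the family is LAN at $\theta$, and fix $u\in\mathbb R^d$. For all bounded real statistics $G_T$ based on $X_{(T)}$,*
$$
(\mathrm E_{T,u}G_T-\mathrm EG_T)^2\le\big(\tfrac12u'Iu+o(1)\big)\big(\mathrm E_{T,u}G_T^2+\mathrm EG_T^2\big).
$$

*Proof.* Let $f_0$ and $f_u$ be the densities of the two laws with respect to their sum. By the Cauchy–Schwarz inequality,
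$$
\begin{aligned}
\Big(\int G_T(f_u-f_0)\Big)^2
&\le\int\big(\sqrt{f_u}-\sqrt{f_0}\big)^2\int G_T^2\big(\sqrt{f_u}+\sqrt{f_0}\big)^2\\
&\le4\big(1-\mathrm E\sqrt{\Lambda_T(u)}\big)\big(\mathrm E_{T,u}G_T^2+\mathrm EG_T^2\big).
\end{aligned}
$$
With $s=u'Iu$, LAN gives $\log\Lambda_T(u)\Rightarrow\mathcal N(-s/2,s)$. Hence (1.1) yields $\liminf\mathrm E\sqrt{\Lambda_T(u)}\ge e^{-s/8}\ge1-s/8$. ∎

### 2.2. The asymptotic bound

**Assumption 2.1.**

1. The family is LAN at $\theta$.
2. For $\mu$-almost every $x$, the estimator $\widehat r_T(x)$ is regular at $\theta$. That is, there is a law $L_x$ such that, for every $u\in\mathbb R^d$,
$$
\sqrt T\big(\widehat r_T(x)-r(x,\theta+u/\sqrt T)\big)\Rightarrow L_x\quad\text{under }\mathrm P^T_{\theta+u/\sqrt T}.
$$

**Theorem 2.1.** *Under Assumption 2.1, for every $y\in\mathbb R^k$,*
$$
\liminf T\,y'\rho_Ty\ge y'By.
$$

*Proof.* Fix an $x$ at which regularity holds, and put
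$$
Z_T=\sqrt T\,y'\big(\widehat r_T(x)-r(x,\theta)\big),\qquad v=y'J(x)I^{-1}J(x)'y.
$$
For $t>0$ take $u=tI^{-1}J(x)'y$, so that $y'J(x)u=tv$ and $u'Iu=t^2v$. By regularity and the differentiability of $r(x,\cdot)$, there is a random variable $Z$ such that
$$
Z_T\Rightarrow Z\ \text{ under }\mathrm P_\theta^T,\qquad Z_T\Rightarrow Z+tv\ \text{ under }\mathrm P^T_{\theta+u/\sqrt T}.
$$

We claim that $\mathrm EZ^2\ge v$, and may suppose that $v>0$ and $\mathrm EZ^2<\infty$. Apply Lemma 2.1 to $G_T=\max(-K,\min(Z_T,K))$. Let $T\to\infty$, then let $K\to\infty$ using dominated convergence. This gives
$$
t^2v^2\le\tfrac12t^2v\,\big(\mathrm E(Z+tv)^2+\mathrm EZ^2\big).
$$
Dividing by $t^2v$ and letting $t\to0$ proves the claim.

By (1.1), $\liminf\mathrm EZ_T^2\ge v$. Integrate in $x$ and apply Fatou's lemma. ∎

**Corollary 2.1.** *If in addition $TR_T$ and $T\rho_T$ converge to the same matrix, then $\lim T\,y'R_Ty\ge y'By$ for every $y\in\mathbb R^k$.*

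**Remark 2.1.** Onzon's Assumption 2.1 also requires $L_x$ to be centered with finite variance, and the convolution theorem he quotes requires a Jacobian of rank $k\le d$. The proof above needs none of these conditions.

## 3. Limits of the risks of plug-in predictors

From now on $\widehat r_T=r(\cdot,\widehat\theta_T)$, where $\widehat\theta_T$ is a $\Theta$-valued estimator based on $X_{(T)}$. As in Section 3 of Onzon (2013), $\mu$ is the law of $X_T$ for every $T$.

### 3.1. Assumptions

Let $S=S(T)\le T$ be an earlier time with $S\sim T$. Regarding $\widehat\theta_S$ as a function of the path $\xi$ up to time $S$, put
$$
\Delta r(x,\xi)=r\big(x,\widehat\theta_S(\xi)\big)-r(x,\theta),\qquad D_T=\sqrt T\,|\widehat\theta_T-\widehat\theta_S|.
$$
Let $\tau_T$ be the total variation measure of the difference between the law of $(X_T,X_{(S)})$ and the product $\mu\otimes\mathrm P_\theta^S$. Let $\bar\beta_T$ be its mass. In Onzon's notation, $\tau_T=(\Delta f)\lambda$ and $\bar\beta_T=\bar\beta(S,T)$.

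**Assumption 3.1.**

1. For some $m\in(2,\infty]$, we have $\delta=\sup_T\|\Delta r\|_{L^m(\tau_T)}<\infty$ and $T\bar\beta_T^{\,1-2/m}\to0$.
2. $\|D_T\|_2\to0$.
3. $T\rho_T$ converges to a matrix $R$.
4. There are a measurable function $\ell\ge0$ and $p\in(4,\infty]$ such that $C=\sup_T\|\ell(X_T)\|_p<\infty$ and
$$
|r(X_T,\vartheta)-r(X_T,\vartheta^*)|\le\ell(X_T)\,|\vartheta-\vartheta^*|\qquad(\vartheta,\vartheta^*\in\Theta).
$$
If $p<\infty$, then also $\|D_T\|_4=O(1)$.

**Remark 3.1.** Conditions 1 and 2 are Onzon's Assumptions 3.1 and 3.2, and condition 3 is part of his Assumption 3.3. With $p=\infty$, condition 4 is the remaining hypothesis of his Theorem 3.1. With $p=4+\nu$, it consists of the three numbered hypotheses of his Theorem 3.2.

### 3.2. Equivalence of QEP and QER

**Theorem 3.1.** *Under Assumption 3.1, $\lim TR_T=\lim T\rho_T$.*

*Proof.* Fix a unit vector $y$ and put
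$$
e_T=\sqrt T\,y'\big(r(X_T,\widehat\theta_T)-r(X_T,\theta)\big),\qquad
\tilde e_T=\sqrt T\,y'\Delta r(X_T,X_{(S)}).
$$
The integral of $(y'\Delta r)^2$ with respect to $\mu\otimes\mathrm P_\theta^S$ is $y'\rho_Sy$, and $T\rho_S\to R$ because $S\sim T$. Hölder's inequality gives both
$$
\big|\mathrm E\tilde e_T^2-T\,y'\rho_Sy\big|\le T\int|\Delta r|^2\,d\tau_T\le\delta^2\,T\bar\beta_T^{\,1-2/m}\to0 \tag{3.1}
$$
and
$$
\|e_T-\tilde e_T\|_2\le\|\ell(X_T)D_T\|_2\le C\,\|D_T\|_2^{1-4/p}\,\|D_T\|_4^{4/p}\to0. \tag{3.2}
$$
In (3.2), the factors $\ell(X_T)$, $D_T^{1-4/p}$ and $D_T^{4/p}$ carry the exponents $p$, $2p/(p-4)$ and $p$, whose reciprocals add up to $1/2$. For $p=\infty$ the bound is simply $C\|D_T\|_2$.

By (3.1), $\|\tilde e_T\|_2^2\to y'Ry$. By (3.2) and the triangle inequality, $T\,y'R_Ty=\|e_T\|_2^2$ has the same limit. Polarization gives $TR_T\to R$. ∎

Together with Corollary 2.1, this completes the proof of the main result.

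**Remark 3.2.** The auxiliary estimator $\widehat\theta_S$ and the decoupling step (3.1) come from Bosq and Onzon (2012), and the hypotheses are phrased in their terms. The saving lies in (3.2). Comparing $L^2$ norms removes the matrix inequality of Onzon's Lemma 3.2, and interpolation removes the reduction to a bounded Lipschitz constant. The case $R=0$, which his Lemma 3.1 excludes, is also covered.

### 3.3. Efficiency without mixing

To prove efficiency through Theorem 3.1, one must verify a mixing rate, compare $\widehat\theta_T$ with $\widehat\theta_S$, and compute the limit of the QER. In a LAN family there is a more direct way. The last observation is asymptotically ancillary, so the argument of Basu (1955) makes it asymptotically independent of $\Delta_T$.

**Assumption 3.2.**

1. The family is LAN at $\theta$, and under each $\vartheta\in\Theta$ the law $\mu_\vartheta$ of $X_t$ does not depend on $t$. If time is discrete, $\vartheta\mapsto\mu_\vartheta(A)$ is continuous at $\theta$ for every $A\in\mathcal B$.
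2. The error $V_T=\sqrt T(\widehat\theta_T-\theta)$ satisfies $V_T=I^{-1}\Delta_T+o_{\mathrm P}(1)$ and $\|V_T\|_4=O(1)$.
3. For some $\ell\in L^4(\mu)$, we have $|r(x,\vartheta)-r(x,\theta)|\le\ell(x)|\vartheta-\theta|$ for all $x$ and $\vartheta$.

The expansion in condition 2 is the usual one for an efficient estimator. Assumption 3.2 is an alternative to Assumption 3.1 and does not follow from it.

**Lemma 3.1.** *Under condition 1 of Assumption 3.2, for every measurable $\phi:E\to\mathbb R^n$,*
$$
(\phi(X_T),\Delta_T)\Rightarrow(\phi(X),\Delta),
$$
*where $X\sim\mu$ and $\Delta\sim\mathcal N(0,I)$ are independent.*

*Proof.* We first show that, for every measurable $f:E\to[0,1]$ and every $u$,
$$
\int f\,d\mu_{\theta+u/\sqrt T}\to\int f\,d\mu. \tag{3.3}
$$
In discrete time this follows from the assumption, by uniform approximation with simple functions. In continuous time, write $u/\sqrt T=\varepsilon u/\sqrt{\varepsilon^2T}$. Apply Lemma 2.1 to the statistic $f(X_0)$, with horizon $\varepsilon^2T$ and direction $\varepsilon u$. The squared difference of the two sides of (3.3) then has upper limit at most $\varepsilon^2u'Iu$, for every $\varepsilon>0$.

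The pairs $(\phi(X_T),\Delta_T)$ are tight. Let $(H,\Delta)$ be a weak limit along a sequence of times tending to infinity. It has the required marginals, so only independence remains to be shown. For continuous $g:\mathbb R^n\to[0,1]$, (1.1) and (3.3) give, along this sequence,
$$
\mathrm E\big[g(H)e^{u'\Delta-u'Iu/2}\big]
\le\liminf\mathrm E\big[g(\phi(X_T))\Lambda_T(u)\big]
\le\lim\mathrm E_{T,u}\,g(\phi(X_T))=\mathrm Eg(H).
$$
The same holds for $1-g$. Since $\mathrm Ee^{u'\Delta-u'Iu/2}=1$, equality must hold, as in the standard proof of Le Cam's third lemma. Thus
$$
\mathrm E\big[g(H)e^{u'\Delta}\big]=\mathrm Eg(H)\;\mathrm Ee^{u'\Delta}\qquad(u\in\mathbb R^d).
$$
By uniqueness of Laplace transforms, $\mathrm E[g(H)\mathbf 1_{\Delta\in A}]=\mathrm Eg(H)\,\mathrm P(\Delta\in A)$ for every Borel set $A$. So $H$ and $\Delta$ are independent. ∎

**Theorem 3.2.** *Under Assumption 3.2, $\lim TR_T=\lim T\rho_T=B$.*

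*Proof.* Let $\xi_T$ be either $X_T$ or a variable with law $\mu$ independent of the process. The second moment matrix of
$$
F_T=\sqrt T\big(r(\xi_T,\widehat\theta_T)-r(\xi_T,\theta)\big)
$$
is $TR_T$ in the first case and $T\rho_T$ in the second. Put
$$
\omega_\eta(x)=\sup_{0<|\vartheta-\theta|<\eta}\frac{|r(x,\vartheta)-r(x,\theta)-J(x)(\vartheta-\theta)|}{|\vartheta-\theta|}.
$$
This function is measurable, since the supremum can be restricted to a countable set, and it tends to $0$ pointwise as $\eta\to0$.

For each $\eta>0$, with probability tending to one,
$$
|F_T-J(\xi_T)V_T|\le\omega_\eta(\xi_T)\,|V_T|.
$$
The law of $\xi_T$ is fixed and $V_T$ is tight, so the left side tends to $0$ in probability. Hence $F_T\Rightarrow J(X)I^{-1}\Delta$ with $X$ and $\Delta$ independent, by Lemma 3.1 in the first case and by construction in the second. This limit has second moment matrix $B$.

Finally, for every event $A$,
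$$
\mathrm E\big[|F_T|^2\mathbf 1_A\big]\le\big(\mathrm E[\ell(\xi_T)^4\mathbf 1_A]\big)^{1/2}\,\|V_T\|_4^2.
$$
So $|F_T|^2$ is uniformly integrable for large $T$, and the second moments converge. ∎

### 3.4. Bivariate Ornstein–Uhlenbeck process

Onzon's example is the stationary solution of
$$
dX_t=-QX_t\,dt+dW_t,\qquad Q=\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix},\qquad\alpha>|\beta|,
$$
with $W$ a standard bivariate Wiener process. Here $r(x,\theta)=e^{-hQ}x$, and $\widehat\theta_T$ is the maximum likelihood estimator. We verify Assumption 3.2.

The coordinates $(X_{1,t}\pm X_{2,t})/\sqrt2$ are independent stationary Ornstein–Uhlenbeck processes with rates $a_\pm=\alpha\pm\beta$. We work in these coordinates, with parameter $(a_+,a_-)\in(0,\infty)^2$. A linear change of parameter affects neither the predictor nor $B$. The components of $r$ are now $e^{-ha_\pm}x_\pm$, so condition 3 holds with $\ell(x)=h|x|$.

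For conditions 1 and 2 it suffices to treat one coordinate $U$, with rate $a$ and driving Wiener process $w$. Put
$$
A_T=\int_0^TU_t^2\,dt,\qquad M_T=-U_0^2-\int_0^TU_t\,dw_t.
$$
By Girsanov's formula and $U_0\sim\mathcal N(0,1/(2a))$, the log-likelihood ratio of the rate $b$ to the rate $a$ is
$$
\tfrac12\log(b/a)+(b-a)M_T-\tfrac12(b-a)^2A_T.
$$
The ergodic theorem gives $A_T/T\to1/(2a)$, and the martingale central limit theorem gives $\Delta_T=M_T/\sqrt T\Rightarrow\mathcal N(0,1/(2a))$. Thus condition 1 holds with $I=1/(2a)$.

The maximizer $\widehat a_T$ is the positive solution of
$$
A_T(\widehat a_T-a)=M_T+\frac1{2\widehat a_T}.
$$
Separating the cases $\widehat a_T\ge a$ and $\widehat a_T<a$ gives
$$
|\widehat a_T-a|\le\frac{|M_T|+1/(2a)}{A_T}. \tag{3.4}
$$
So $\widehat a_T$ is consistent, and the likelihood equation yields $\sqrt T(\widehat a_T-a)=2a\Delta_T+o_{\mathrm P}(1)$.

By (3.4) and the Cauchy–Schwarz inequality, the moment bound in condition 2 follows once $\|\Delta_T\|_8$ and $\|T/A_T\|_8$ are bounded for $T\ge1$. The first is bounded by the Burkholder–Davis–Gundy inequality, since $\mathrm EA_T^4\le T^4\,\mathrm EU_0^8$. For the second, Jensen's inequality over the $\lfloor T\rfloor$ unit intervals and stationarity give
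$$
\mathrm E(T/A_T)^8\le2^8\,\mathrm EA_1^{-8}.
$$
The Karhunen–Loève expansion of $U$ on $[0,1]$ has infinitely many positive eigenvalues. Hence $A_1$ dominates a positive multiple of a $\chi^2_{17}$ variable, and $\mathrm EA_1^{-8}<\infty$.

Theorem 3.2 therefore applies. The matrix $B$ is diagonal, with entries $h^2e^{-2ha_\pm}\cdot2a_\pm\cdot(2a_\pm)^{-1}$. In the original coordinates we recover Onzon's conclusion that the plug-in predictor is asymptotically efficient:
$$
\lim TR_T=\lim T\rho_T=h^2e^{-2hQ}.
$$
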